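# The $L^1$ error of the kernel density estimator for $\phi$-mixing processes, without any mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a dependent sample can give a better kernel density estimate than an independent one. For stationary $\phi$-mixing processes the answer is asymptotically no, and the estimate is worse by at most a constant factor. More precisely, for every density on $\mathbb R^d$ and every nonnegative kernel, the mean $L^1$ error lies between $1-o(1)$ times and $C$ times that of an i.i.d. sample, uniformly in the bandwidth. No rate of mixing is assumed, and $C$ depends only on the mixing coefficients. The two errors are asymptotically equal under an additional condition on the laws of pairs.

**Keywords:** kernel density estimator, $\phi$-mixing, $L^1$ risk, relative stability, Lindeberg method.

**AMS Mathematical Subject Classification:** 62G07, 60G10, 60E15.

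## 1 Introduction

Consider a stationary sequence $(X_i)_{i\in\mathbb Z}$ in $\mathbb R^d$ with marginal law $\mu(dx)=f(x)dx$. Fix a Borel kernel satisfying

**(H1)** $K\ge0$, $\int K\,dx=1$.

Writing $K_h=h^{-d}K(\cdot/h)$ for $h>0$, the kernel estimator and its $L^1$ error are
$$f^*_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_n(h)=\int|f^*_{n,h}-f|\,dx.$$
We denote by $R_n(h)$ the value of $\mathbb EJ_n(h)$ for an **i.i.d.** sample from the same $f$. The usual requirement on a sequence of bandwidths is

**(H2)** $h_n\to0$, $nh_n^d\to\infty$.

The $L^1$ theory for independent data is notable for assuming nothing about $f$.

**Theorem 1.1.** *Let $(X_i)$ be i.i.d. and assume (H1).*

*(i) (Devroye [4]) Convergence of $J_n(h_n)$ to $0$ in probability, almost sure convergence to $0$, and (H2) are equivalent.*

*(ii) (Devroye and Penrod [7]) If $d=1$ and $K$ is bounded, even and compactly supported, then $\liminf_n n^{2/5}\inf_hR_n(h)\ge0.6076$.*

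Devroye [5] also proved relative stability, $J_n/\mathbb EJ_n\to1$. See [6] for the general theory.

Lei and Wu [13] treated $\phi$-mixing samples with $\sum_k\phi_k<\infty$, keeping $f$ arbitrary and $K$ subject only to (H1). They proved exponential convergence under (H2). Using Rio's inequality [17], they also showed that $J_n$ stays within $O(n^{-1/2})$ of its mean with high probability. Their results do not give the size of that mean.

Upper bounds of the i.i.d. order are known when a mixing rate is imposed. Viennet [18] obtained them in $L^2$ for summable $\beta$-mixing coefficients. Dedecker and Merlevède [3] covered $L^1$, for $d=1$ and kernels of bounded variation, under summability of weaker coefficients and tail conditions. Under $\sum_j\rho(2^j)<\infty$, which follows from $\sum_j\phi_{2^j}^{1/2}<\infty$, there are pointwise limit theorems and $L^2$ bounds (Bradley [1], Zhao and Lin [19]). The insensitivity of the first-order $L^2$ risk to dependence has been studied in specific models, for instance in [2, 10]. We know of no two-sided comparison with $R_n(h)$ that holds for all $f$, $K$ and $h$, even under summable $\phi$-mixing.

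We prove such a comparison assuming only $\phi_k\to0$. The idea is that dependence has two effects.

- It clusters the large values of $K_h(x-X_i)$. Since $K\ge0$, clustering can only increase a convex loss, and $\phi$-mixing limits the size of the clusters.
- It creates long-range correlations. These may matter at a given $x$, but after integration in $x$ they move the risk by little more than $n^{-1/2}$. This is negligible, because (H1) forces $R_n(h)\ge cn^{-2/5}$.

We separate the two effects by a dyadic form of Lindeberg's replacement method (see Rio [16] for that method under mixing). The convexity argument is the one underlying supermodular orderings [14].

## 2 Main results

Put $\mathcal F_i=\sigma(X_k;\,k\le i)$ and
$$\phi_k=\sup\big\{|\mathbb P(B\mid A)-\mathbb P(B)|;\ A\in\mathcal F_0,\ \mathbb P(A)>0,\ B\in\sigma(X_i;\,i\ge k)\big\}.$$
Our only standing assumption on the dependence is
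$$\phi_k\to0.\tag{2.1}$$

**Theorem 2.1.** *Assume (2.1) and (H1), and let $f$ be any density. There are a constant $C$, depending only on $(\phi_k)$, and an integer $n_0$, depending on $(\phi_k)$, $f$ and $K$, such that for all $n\ge n_0$ and all $h>0$,*
$$(1-n^{-1/400})\,R_n(h)\ \le\ \mathbb EJ_n(h)\ \le\ C\,R_n(h),\tag{2.2}$$
$$\mathbb P\Big(\Big|\frac{J_n(h)}{\mathbb EJ_n(h)}-1\Big|>\varepsilon\Big)\le2\exp(-\varepsilon^2n^{1/6}),\qquad\forall\varepsilon>0.\tag{2.3}$$

We have not tried to optimize the exponents.

**Corollary 2.2.** *Under (2.1) and (H1), for every deterministic sequence $(h_n)$, almost surely*
$$1\le\liminf_n\frac{J_n(h_n)}{R_n(h_n)}\le\limsup_n\frac{J_n(h_n)}{R_n(h_n)}\le C.$$
*Both parts of Theorem 1.1 remain true for the dependent sample, with $\mathbb EJ_n(h)$ in place of $R_n(h)$ in (ii). In particular, (H2) is necessary for consistency.*

The next theorem shows that any excess over $R_n(h)$ comes from dependence at bounded lags. Let $R_n^{(N)}(h)$ be the mean error when the sample consists of the first $n$ terms of a concatenation of independent copies of $(X_1,\dots,X_N)$. Thus $R_n^{(1)}=R_n$. We also consider the condition

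**(H3)** for each $r\ge1$, $\ \omega_r(p):=\sup_{\mu(A)\le p}\|\mathbb P(X_r\in A\mid X_0)\|_\infty\to0$ as $p\to0$.

It holds, for example, if each pair $(X_0,X_r)$ has a density at most $C_rf(x)f(y)$. No control of $C_r$ in $r$ is needed.

**Theorem 2.3.** *Assume (2.1) and (H1), and let $f$ be any density. As $N\to\infty$ through powers of $2$,*
$$\limsup_{n\to\infty}\ \sup_{h>0}\frac{|\mathbb EJ_n(h)-R_n^{(N)}(h)|}{R_n(h)}\longrightarrow0.\tag{2.4}$$
*If (H3) also holds, then $\sup_{h>0}|\mathbb EJ_n(h)/R_n(h)-1|\to0$.*

With compact supports the excess can be computed. Let $Z$ be standard normal and put
$$p_r(x)=\mathbb P(X_r=X_0\mid X_0=x),\qquad\theta=1+2\sum_{r\ge1}p_r.$$

**Corollary 2.4.** *Assume (2.1), (H1) and (H2). Suppose that $K$ is bounded and that $K$ and $f$ have compact support. Then $\theta$ is $\mu$-essentially bounded and*
$$\mathbb EJ_n(h_n)=\int\mathbb E\Big|K_{h_n}*f-f+\|K\|_2\Big(\frac{\theta f}{nh_n^d}\Big)^{1/2}Z\Big|\,dx+o(R_n(h_n)).\tag{2.5}$$
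*For such $f$ and $K$, the ratio $\mathbb EJ_n(h_n)/R_n(h_n)$ tends to $1$ for every sequence satisfying (H2) if and only if $\mathbb P(X_r=X_0)=0$ for all $r\ge1$.*

## 3 Three inequalities for $\phi$-mixing sequences

From now on (2.1) is assumed. The letter $C$ denotes constants depending only on $(\phi_k)$, and on $\varepsilon$ where it appears. Let $\mu_n$ be the law of $(X_1,\dots,X_n)$, write
$$S_n(g)=\sum_{i=1}^n\big(g(X_i)-\mu(g)\big),$$
and fix $m_0$ with $\phi_{m_0}\le1/8$.

Almost surely, the conditional law of $(X_i)_{i\ge k}$ given $\mathcal F_0$ differs from the unconditional law by at most $\phi_k$ on every Borel set. By stationarity, bounds conditional on $\mathcal F_0$ may be shifted to any time, and hence applied at stopping times.

The first lemma replaces Rio's inequality [17]. It loses a factor $n^\varepsilon$ and needs no rate. Call $F(\omega,y)$, $y\in(\mathbb R^d)^n$, *admissible* if it is $\mathcal F_0\otimes$Borel measurable and changes by at most $1$ when one of the $n$ entries of $y$ is changed. We abbreviate $F(\omega,X_1,\dots,X_n)$ to $F$.

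**Lemma 3.1.** *Let $\varepsilon>0$. Every admissible $F$ satisfies*
$$\Big|\mathbb E(F\mid\mathcal F_0)-\int F(\omega,y)\,\mu_n(dy)\Big|\le Cn^{1/2+\varepsilon}\quad a.s.\tag{3.1}$$
*If $F$ does not depend on $\omega$, then for $t>0$,*
$$\mathbb P(|F-\mathbb EF|>t)\le2\exp\big(-t^2/(Cn^{1+2\varepsilon})\big).\tag{3.2}$$

*Proof.* Say that $\xi$ is $\tau$-subgaussian if $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. This implies $\operatorname{Var}\xi\le\tau^2$. By Hölder's inequality the constants $\tau$ are subadditive. By Hoeffding's lemma a variable bounded by $D$ is $D$-subgaussian.

Let $D_n$ be the best bound in (3.1). Let $\tau_n$ be the least constant such that every admissible $F$ is $\tau_n$-subgaussian conditionally on $\mathcal F_0$. Both are nondecreasing and at most $n$. Put $a_n=\tau_n+D_n$. An admissible $F$ not depending on $\omega$ is $a_n$-subgaussian, so it suffices to prove $a_n\le Cn^{1/2+\varepsilon}$.

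Let $\nu_\omega$ be the conditional law of $(X_1,\dots,X_n)$ given $\mathcal F_0$. Freeze the first $m$ entries of $y$ in $F$. This gives an admissible $F'$ with $|F-F'|\le m$. The second moment of $F'(\omega,\cdot)$ about its $\mu_n$-mean is at most $a_n^2$ under both $\nu_\omega$ and $\mu_n$.

On the remaining entries, the positive and negative parts of $\nu_\omega-\mu_n$ have mass at most $\phi_m$. They are dominated by $\nu_\omega$ and $\mu_n$ respectively. The Cauchy–Schwarz inequality therefore gives
$$D_n\le2m+2\sqrt{\phi_m}\,a_n.$$

Now let $F$ have $2n$ entries. Conditionally on $\mathcal F_n$ it is $\tau_n$-subgaussian. Moreover $\mathbb E(F\mid\mathcal F_n)$ is within $D_n$ of $\int F(\omega,X_1,\dots,X_n,y)\,\mu_n(dy)$, which is admissible. Hence $\tau_{2n}^2\le\tau_n^2+a_n^2\le2a_n^2$, and so
$$(1-2\sqrt{\phi_m})\,a_{2n}\le\sqrt2\,a_n+2m.$$
Choose $m$ with $1-2\sqrt{\phi_m}\ge2^{-\varepsilon}$ and iterate. $\square$

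The second lemma combines Ibragimov's doubling argument [12] with an Ottaviani argument, as in Peligrad [15].

**Lemma 3.2.** *Let $\varepsilon>0$, $0\le g\le t$ and $\ell\mu(g^2)\le t^2$. Then for all integers $j\ge1$,*
$$\mathbb P\Big(\max_{k\le\ell}|S_k(g)|>jC\ell^\varepsilon t\Big)\le2^{-j}.$$

*Proof.* Take $t=1$ and put $w_j=\max_{k\le2^j}\|S_k(g)\|_2$. Variables measurable with respect to $\mathcal F_0$ and $\sigma(X_i;\,i\ge m)$ have correlation at most $2\sqrt{\phi_m}$ [11]. Split a sum into two halves and shift the second half by $m$. This gives
$$w_{j+1}\le(2+4\sqrt{\phi_m})^{1/2}w_j+2m\,\mu(g^2)^{1/2}.$$
For $m$ large, it follows that $\max_{k\le\ell}\|S_k\|_2\le C\ell^\varepsilon$.

Put $a=m_0+4\max_{k\le\ell}\|S_k\|_2$. Discarding the first $m_0$ terms and applying Chebyshev's inequality, we get
$$\mathbb P(|S_k|>a\mid\mathcal F_0)\le\tfrac1{16}+\phi_{m_0}\le\tfrac14,\qquad k\le\ell.$$
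Conditioning at the first time that $|S_k|>2a$ then yields
$$\tfrac34\,\mathbb P\big(\max_{k\le\ell}|S_k|>2a\mid\mathcal F_0\big)\le\mathbb P(|S_\ell|>a\mid\mathcal F_0)\le\tfrac14.$$
Restart at the successive exit times. Each overshoot is at most $1$, so $\mathbb P(\max_{k\le\ell}|S_k|>j(2a+1))\le2^{-j}$. $\square$

The third lemma controls clusters of rare values. Its second-moment step follows Garsia's argument for increasing processes [8].

**Lemma 3.3.** *Let $\eta\ge0$ be $\mu$-integrable, $\bar\eta=\eta\wedge1$ and $p=\mu(\eta>0)$. If $Lp\le1/8$, then for every $m\ge1$,*
$$\sum_{r=m}^L\mathbb E[\eta(X_0)\bar\eta(X_r)]\le C(\phi_m+Lp)^{1/2}\mu(\eta\bar\eta).$$

*Proof.* Write $A=\{\eta>0\}$, $\eta_i=\eta(X_i)$ and $\bar\eta_i=\bar\eta(X_i)$. Let $G$ be the essential supremum of the conditional mean, given $\mathcal F_0$, of the number of visits to $A$ during $[0,2L]$. A visit during $[m_0,2L]$ has conditional probability at most $\phi_{m_0}+2Lp\le1/2$. Conditioning at the first such visit gives $G\le m_0+G/2$, so $G\le2m_0$.

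Let $W\subset[i,i+2L]$ be an interval. Condition at the first visit to $\{\bar\eta>s\}$ during $W$, and integrate over $s>0$. We obtain
$$\mathbb E\Big(\sum_{r\in W}\bar\eta_r\Bigm|\mathcal F_i\Big)\le G\,\mathbb E\big(\max_{r\in W}\bar\eta_r\mid\mathcal F_i\big).\tag{3.3}$$
Put $T=\sum_{i=1}^{2L}\bar\eta_i$ and $M=\max_{1\le i\le2L}\bar\eta_i$. By (3.3), $\mathbb ET^2\le2G\,\mathbb E(TM)$. Therefore
$$\|T\|_2\le2G\|M\|_2,\qquad\|M\|_2^2\le2L\mu(\bar\eta^2).$$

Let $B_i$ be the event that $A$ is visited during $[i+m,i+L]$. Then $\mathbb P(B_i\mid\mathcal F_i)\le q:=\phi_m+Lp$. For $T'=\sum_{i=1}^L\bar\eta_i1_{B_i}$ we have
$$\mathbb ET'^2\le2\sum_{1\le i\le k\le L}\mathbb E[\bar\eta_i\bar\eta_k1_{B_k}]\le2q\,\mathbb ET^2.$$
By stationarity and (3.3),
$$L\sum_{r=m}^L\mathbb E[\bar\eta_0\bar\eta_r]\le G\,\mathbb E(MT')\le C\sqrt q\,L\mu(\bar\eta^2).$$
Finally, (3.3) also gives $\sum_{r=m}^L\mathbb E[(\eta_0-\bar\eta_0)\bar\eta_r]\le Gq\,\mu(\eta-\bar\eta)$. Both $\bar\eta^2$ and $\eta-\bar\eta$ are at most $\eta\bar\eta$, and $q\le2$. The lemma follows. $\square$

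## 4 Proofs of the main results

Put $g_x(y)=K_h(x-y)$ and $b_x=n(\mu(g_x)-f(x))$. Then
$$nJ_n(h)=\int|S_n(g_x)+b_x|\,dx,\qquad\int g_x(y)\,dx=\int\mu(g_x)\,dx=1.\tag{4.1}$$
We have $\mu(g_x)<\infty$ for almost every $x$. Points with $\mu(g_x)=0$ contribute equally for all samples, and we omit them from the comparisons below.

### 4.1 The size of the i.i.d. risk

Let $\Gamma(s)=s(s\wedge1)$. For $g\ge0$ with $0<\mu(g)<\infty$, define $\sigma=\sigma(g)>0$ by
$$n\mu\big(\Gamma(g/\sigma)\big)=1.$$
The number $\sigma(g)$ is nondecreasing in $g$. Directly from the definition, $\sigma\le n\mu(g)$, and for $0<s\le\sigma$,
$$n\mu\big((g\wedge s)^2\big)\le\sigma^2,\qquad n\mu\big((g-s)_+\big)\le\frac{\sigma^2}{s},\qquad n\mu(g>s)\le\frac{\sigma^2}{s^2}.\tag{4.2}$$
Write $\sigma_x=\sigma(g_x)$, with $\sigma_x=0$ if $\mu(g_x)=0$.

**Lemma 4.1.** *There are $c,h_0>0$, depending on $f$ and $K$, such that*
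$$R_n(h)\ge c\min\big(1,(nh^d)^{-1/2}\big)-n^{-1/2},\qquad h\le h_0.\tag{4.3}$$
*For all $n$ large enough (depending on $f$ and $K$) and all $h>0$,*
$$R_n(h)\ge cn^{-2/5},\qquad\int\sigma_x\,dx\le C_0\,nR_n(h),\tag{4.4}$$
*where $C_0$ is an absolute constant.*

*Proof.* In this proof the sample is i.i.d. Put $\xi_i=g(X_i)/\sigma$ and $Z_i=\sum_{k\ne i}(\xi_k\wedge1)^2$, so that $\mathbb EZ_i\le1$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_i\xi_i^2\Big)^{1/2}\ge\sum_i\frac{\Gamma(\xi_i)}{\sqrt{1+Z_i}}.$$
By independence and Jensen's inequality, the right side has mean at least $2^{-1/2}$. Symmetrization and Khintchine's inequality now give $\sigma\le C_1(\mathbb E|S_n(g)|+\sqrt n\,\mu(g))$, with $C_1$ absolute. Since $\mathbb E|S_n(g)|\le2\mathbb E|S_n(g)+b|$ for every $b$,
$$\int\sigma_x\,dx\le2C_1\big(nR_n(h)+\sqrt n\big).\tag{4.5}$$

Choose $a>0$ and a set $B$ of positive finite measure with $K\ge a1_B$. Note that $\sigma(1_A)=\min(np,\sqrt{np})$ when $\mu(A)=p$. Also $\mu(x-hB)=h^d|B|\,q_h(x)$, where $q_h\to f$ in $L^1$ as $h\to0$. Hence
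$$\sigma_x\ge c\,n\min\big(1,(nh^d)^{-1/2}\big)\min(1,q_h(x)).$$
Together with (4.5), this proves (4.3).

Next choose $z\ne0$ with $\hat f(z)\ne0$. Jensen's inequality gives
$$R_n(h)\ge\|K_h*f-f\|_1\ge|\hat f(z)|\int\big(1-\cos(hz\cdot v)\big)K(v)\,dv\ge c\min(1,h^2).$$
Indeed, the last integral is continuous and positive for $h>0$, and it tends to $1$ as $h\to\infty$. By Fatou's lemma it is at least a multiple of $h^2$ near $0$.

Use this bound for $h\ge n^{-1/(d+4)}$, and (4.3) otherwise. For large $n$ we get $R_n(h)\ge cn^{-2/(d+4)}\ge cn^{-2/5}$. Then (4.5) gives the second part of (4.4). $\square$

### 4.2 Comparison with independent blocks

Fix $\gamma=1/100$. Let $\pi_n(N)$ be the least number such that
$$\sum_{r=1}^L\min\Big(1,\frac rN\Big)\mathbb E[\eta(X_0)\bar\eta(X_r)]\le\pi_n(N)\,\mu(\eta\bar\eta)$$
for all integrable $\eta\ge0$ and all integers $L\ge1$ with $L\mu(\eta>0)\le2n^{-2\gamma}$. Split the sum at $r=m$ and apply Lemma 3.3 to each part. For large $n$ and all $m\ge1$ this gives
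$$\pi_n(N)\le C\Big(\frac mN+(\phi_m+n^{-2\gamma})^{1/2}\Big).\tag{4.6}$$

**Proposition 4.2.** *Let $n\ge n_0((\phi_k),f,K)$, $h>0$ and $0<\delta\le1$, and let $N$ be a power of $2$. With $e=\delta+\delta^{-1}n^{-2\gamma/3}$,*
$$-Ce\ \le\ \frac{\mathbb EJ_n(h)-R_n^{(N)}(h)}{R_n(h)}\ \le\ C\Big(e+\frac{\pi_n(N)}\delta\Big).$$

*Proof.* We may assume $N<n$. There are five steps.

**Step 1. Smoothing and replacement.** Let $\psi_x(s)$ be the average of $|s+b_x+v|$ over $|v|\le\delta\sigma_x$. This function is convex, with $|\psi_x'|\le1$ and $\psi_x''\le1/(\delta\sigma_x)$. Replacing $|s+b_x|$ by $\psi_x(s)$ in (4.1) costs at most $\delta\int\sigma_x\,dx$.

For each power of two $\ell$ with $N\le\ell<n$, pass from independent blocks of length $\ell$ to independent blocks of length $2\ell$. Do so by joining adjacent blocks, one pair at a time. There are at most $n/\ell$ replacements at scale $\ell$, and at most $2n$ in all. At the end we have the original sample.

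In one replacement, the sum $W_x$ over all other blocks is independent of the pair. The function $\chi_x=\mathbb E\psi_x(\cdot+W_x)$ is convex and obeys the same derivative bounds as $\psi_x$. Dropping the index $x$, the replacement changes the integrand by
$$\Delta=\mathbb E\chi(U+V)-\mathbb E\chi(U+V^*).$$
Here $U=\sum_{i=1-\ell}^0(g(X_i)-\mu(g))$ and $V=S_{\ell'}(g)$, with $\ell'\le\ell$. The variable $V^*$ is the analogue of $V$ for an independent copy of the process.

**Step 2. Truncation.** Let $j\in\{1,\dots,100\}$ be such that $n^{(j-1)\gamma}\le\ell<L_j:=n^{j\gamma}$. Set
$$\kappa=n^{3\gamma}(L_j/n)^{1/2},\qquad t=\kappa\sigma,\qquad u=n^{-2\gamma}t.$$
These thresholds depend on $\ell$ only through $j$, and
$$\kappa\le n^{7\gamma/2}(\ell/n)^{1/2}.\tag{4.7}$$

If $\kappa>1$, put $U_0=U$ and $Y=0$. If $\kappa\le1$, write $U=U_0+Y$ and $V=V_0+Y'$, where
$$Y=\sum_{i=1-\ell}^0(g(X_i)-t)_+,\qquad Y'=\sum_{k=1}^{\ell'}(g(X_k)-u)_+.$$

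Suppose $\kappa\le1$. Since $\ell\sigma^2/n\le u^2\le t^2\le\sigma^2$, (4.2) gives
$$\mathbb EY\le\frac{\ell\sigma^2}{nt}\le t,\qquad\mathbb EY'\le u.$$
It also shows that Lemma 3.2 applies to $g\wedge t$ and $g\wedge u$. Take $\varepsilon=\gamma/2$ in that lemma. We find $\mathbb E|V|\le Cn^\gamma u$, and the events
$$E=\{|U_0|>2n^\gamma t\},\qquad E'=\{|V_0|>2n^\gamma u\}$$
have probability at most $Cn^{-4}$. Both $|U_0|$ and $|V_0|$ are bounded by $\ell(\sigma+\mu(g))\le2n^2\mu(g)$. Hence
$$\mathbb E[|U_0|1_E]+\mathbb E[|V_0|1_{E'}]\le Cn^{-2}\mu(g).\tag{4.8}$$
These exceptional terms, integrated in $x$ and summed over all replacements, total at most $C/n$. When $\kappa>1$, put $E=\emptyset$.

Introduce the $\mathcal F_0$-measurable random functions
$$G(v)=\chi(U_0+v)-\chi(v),\qquad H(v)=\chi(U_0+Y+v)-\chi(U_0+v).$$
Since $\mathbb E\chi(V)=\mathbb E\chi(V^*)$,
$$\Delta=\mathbb E[G(V)-G(V^*)]+\mathbb E[H(V)-H(V^*)].\tag{4.9}$$

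**Step 3. The first term of (4.9).** We have $|G|\le|U_0|$, so the event $E$ is covered by (4.8). Also
$$|G'|\le\min\big(2,|U_0|/(\delta\sigma)\big).$$
Outside $E$, this is at most $2n^\gamma\kappa/\delta$, whether $\kappa\le1$ or $\kappa>1$. **The last bound does not depend on $x$**, so we integrate in $x$ before using the mixing property. Define
$$F(\omega,y)=\int1_{E_x^c}\,G_x\Big(\sum_{k=1}^{\ell'}\big(g_x(y_k)-\mu(g_x)\big)\Big)dx.$$
By (4.1), changing one entry of $y$ changes $F$ by at most $4n^\gamma\kappa/\delta$. Thus (3.1), with $\varepsilon=\gamma$, gives
$$\Big|\int\mathbb E\big[1_{E_x^c}\big(G_x(V_x)-G_x(V_x^*)\big)\big]dx\Big|\le C\delta^{-1}n^\gamma\kappa\,\ell^{1/2+\gamma}.$$
By (4.7), the sum over all replacements is at most
$$C\delta^{-1}n^{1/2+9\gamma/2}\sum_\ell\ell^\gamma\le C\delta^{-1}n^{1/2+6\gamma}.\tag{4.10}$$

**Step 4. The second term of (4.9).** This term vanishes if $\kappa>1$, so let $\kappa\le1$. Because $Y\ge0$ and $\chi$ is convex,
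$$0\le H'\le\min\big(2,Y/(\delta\sigma)\big),\qquad|H|\le Y.$$
Write
$$\mathbb E[H(V)-H(V^*)]=Q+\mathbb E[H(V_0)-H(0)]-\mathbb E[H(V^*)-H(0)],$$
where $Q=\mathbb E[H(V_0+Y')-H(V_0)]$.

For the term in $V_0$, use $H'\le Y/(\delta\sigma)$ outside $E'$ and $H'\le2$ on $E'$. For the term in $V^*$, use the independence of $V^*$ and $Y$. Apart from the contribution (4.8), these two terms are bounded in absolute value by
$$C\,\frac{\mathbb EY}{\delta\sigma}\,n^\gamma u\le C\,\frac\ell n\,\frac{n^{-\gamma}\sigma}\delta.$$
Their total over $x$ and all replacements is at most
$$C\delta^{-1}n^{-\gamma}\log n\int\sigma_x\,dx.\tag{4.11}$$

The remaining term has a sign, because $Y'\ge0$ and $H$ is nondecreasing:
$$0\le Q\le\frac2\delta\,\mathbb E\big[Y\min(1,Y'/\sigma)\big].\tag{4.12}$$

**Step 5. The sum of the terms $Q$.** Fix $x$ and $j$, with $\kappa\le1$. Put
$$\eta=(g/\sigma)1_{\{g>u\}},\qquad c_r=\mathbb E[\eta(X_0)\bar\eta(X_r)],\qquad L=\lfloor2L_j\rfloor.$$
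By (4.2) and the definition of $\sigma$,
$$L\mu(\eta>0)\le2n^{-2\gamma},\qquad n\mu(\eta\bar\eta)\le1.$$
We have $Y\le\sigma\sum_{i=1-\ell}^0\eta(X_i)$ and $\min(1,Y'/\sigma)\le\sum_{k=1}^{\ell'}\bar\eta(X_k)$. At most $r$ pairs $(i,k)$ have $k-i=r$. So (4.12) gives
$$Q\le\frac{2\sigma}\delta\sum_{r<2\ell}rc_r.$$

For each $r$, the sum of $r/\ell$ over powers of two $\ell\ge\max(N,r/2)$ is at most $4\min(1,r/N)$. The replacements with this value of $j$ therefore contribute at most
$$\frac{8\sigma}\delta\,n\sum_{r\le L}\min\Big(1,\frac rN\Big)c_r\le\frac{8\sigma}\delta\,\pi_n(N).$$
There are at most $100$ values of $j$.

Collecting the smoothing error, (4.8), (4.10) and (4.11), we have shown that
$$n\big(\mathbb EJ_n(h)-R_n^{(N)}(h)\big)=\mathcal Q+\mathcal E,$$
where
$$0\le\mathcal Q\le\frac{800\,\pi_n(N)}\delta\int\sigma_x\,dx,\qquad|\mathcal E|\le C\Big(\delta+\frac{n^{-\gamma}\log n}\delta\Big)\int\sigma_x\,dx+\frac C\delta\,n^{1/2+6\gamma}.$$
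Divide by $nR_n(h)$ and apply (4.4). Since $1/2+6\gamma=3/5-4\gamma$, the proposition follows for $n$ large. $\square$

### 4.3 Proofs of Theorem 2.1 and Corollary 2.2

Take $N=1$ in Proposition 4.2. With $\delta=n^{-\gamma/3}$ we get $\mathbb EJ_n\ge(1-Cn^{-1/300})R_n$, which implies the lower bound in (2.2). With $\delta=1$, and $m=1$ in (4.6), we get the upper bound.

As observed in [13], $nJ_n(h)$ changes by at most $2$ when one observation is changed. By (2.2) and (4.4), $n\mathbb EJ_n(h)\ge cn^{3/5}/2$ for large $n$. So (3.2) bounds the probability in (2.3) by
$$2\exp(-c'\varepsilon^2n^{1/5-2\gamma}),$$
with $c'>0$ depending on $(\phi_k)$, $f$ and $K$. Since $1/5-2\gamma>1/6$, (2.3) holds for large $n$.

The almost sure statement in Corollary 2.2 follows from the Borel–Cantelli lemma. Since $J_n\le2$, Theorem 1.1(i) says that $R_n(h_n)\to0$ if and only if (H2) holds. The remaining assertions now follow from (2.2) and (2.3). $\square$

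### 4.4 Proof of Theorem 2.3

By (4.6), $\limsup_n\pi_n(N)\to0$ as $N\to\infty$. In Proposition 4.2, let $n\to\infty$, then $N\to\infty$, then $\delta\to0$. This proves (2.4).

Now assume (H3). Let $\eta$ be as in the definition of $\pi_n(1)$, and put $A=\{\eta>0\}$ and $w=\omega_r(2n^{-2\gamma})$. Splitting $\eta=\bar\eta+(\eta-\bar\eta)$, we get
$$\mathbb E[\eta(X_0)\bar\eta(X_r)]\le\big(\mathbb E[\bar\eta(X_0)^21_A(X_r)]\big)^{1/2}\mu(\bar\eta^2)^{1/2}+w\,\mu(\eta-\bar\eta)\le2\sqrt w\,\mu(\eta\bar\eta).$$
Use this for $r<m$, and Lemma 3.3 for $r\ge m$. Then $\limsup_n\pi_n(1)\le C\sqrt{\phi_m}$ for every $m$, so $\pi_n(1)\to0$. Proposition 4.2 with $N=1$ completes the proof. $\square$

### 4.5 Proof of Corollary 2.4

Since $\mu$ has no atoms, $\mathbb P(\exists r\ge m_0:X_r=X_0\mid\mathcal F_0)\le\phi_{m_0}$. The first-visit argument of Lemma 3.3, applied to returns to the value $X_0$, gives $1+\sum_{r\ge1}p_r\le2m_0$. Hence $\theta$ is essentially bounded.

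Fix $N$ and write $h=h_n$. All integrals in $x$ may be restricted to a fixed bounded set. Removing the last incomplete block from the centred sum changes $R_n^{(N)}$ by at most $2N/n$. The other block sums are independent, centred and bounded by $N\|K\|_\infty h^{-d}$.

Consider independent centred variables $T_i$ with total variance $s^2$. The Wasserstein-1 distance between $\sum T_i$ and $sZ$ is at most $s^{-2}\sum\mathbb E|T_i|^3$ [9]. So replacing our sum by a Gaussian variable changes $R_n^{(N)}$ by $O(N/(nh^d))$.

We claim that, in $L^1(dx)$,
$$\frac{h^d}N\operatorname{Var}S_N(g_x)\to\|K\|_2^2\,\theta_Nf,\qquad\theta_N=1+2\sum_{r<N}\Big(1-\frac rN\Big)p_r.$$
Expand the variance, and let $a$ be the diameter of the support of $K$. With $p_0=1$, there are three kinds of terms.

- The function $h^d\,\mathbb E[g_x(X_0)^2;\,X_r=X_0]=(K^2)_h*(p_rf)$ converges in $L^1$ to $\|K\|_2^2\,p_rf$.
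- The function $h^d\,\mathbb E[g_x(X_0)g_x(X_r);\,X_r\ne X_0]$ has integral at most $\|K\|_\infty\mathbb P(0<|X_r-X_0|\le ah)$, which tends to $0$.
- The function $h^d\mu(g_x)^2$ has integral at most $\sup_xh^d\mu(g_x)$, which tends to $0$ because $f$ is integrable.

This proves the claim. On a bounded set, the square roots also converge in $L^1$. By (4.3), $(nh^d)^{-1/2}=O(R_n(h))$. Thus $R_n^{(N)}(h)$ satisfies (2.5) with $\theta_N$ in place of $\theta$. Let $N\to\infty$ and use (2.4) to obtain (2.5).

The case $N=1$ shows that $R_n$ satisfies (2.5) with $\theta=1$. So the ratio tends to $1$ when there are no ties. Conversely, let $nh_n^d\to\infty$ so slowly that $\|K_{h_n}*f-f\|_1=o((nh_n^d)^{-1/2})$. The ratio then tends to $\int\sqrt{\theta f}\big/\int\sqrt f$, which exceeds $1$ if some tie has positive probability. $\square$

## 5 Concluding remarks

The following examples use $f=K=1_{[0,1]}$.

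*The constant $C$ must depend on the process.* Keep the current value with probability $q$, and otherwise draw a fresh one. Then $\phi_k\le q^k$ and $\theta=(1+q)/(1-q)$. By Corollary 2.4, the ratio in (2.2) tends to $\sqrt\theta$ for suitable bandwidths.

*The upper bound fails for $\beta$-mixing without a rate.* Hold i.i.d. uniform values for i.i.d. aperiodic times $\nu$, with $\mathbb E\nu<\infty=\mathbb E\nu^2$. The stationary version is $\beta$-mixing. For $h=n^{-1/3}$ we have $R_n(h)=O(n^{-1/3})$. Condition on the holding times, and use Jensen's inequality to discard the values held longer than $M$. The central limit theorem then gives
$$\liminf_n n^{1/3}\,\mathbb EJ_n(h)\ge c\,\big(\mathbb E[\nu^2;\,\nu\le M]/\mathbb E\nu\big)^{1/2}$$
for every $M$. The ratio therefore tends to infinity.

*The lower bound fails for general ergodic samples.* The rotation by the golden mean has discrepancy $O(n^{-1}\log n)$. Hence $J_n(n^{-1/2})=O(n^{-1/2}\log n)$, which is far below $\inf_hR_n(h)$. We do not know whether the lower bound in (2.2), with $1-o(1)$ as its factor, holds for every $\beta$-mixing process.
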